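# Sharp privacy thresholds for one-shot approximation of the oracle in integrative Cox analysis with Gaussian covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

In one-shot integrative Cox analysis, each site sends a single message, and a center tries to reproduce the oracle estimator, which uses the pooled records and the true homogeneity structure. We determine how closely this can be done before the messages disclose patients. We consider a fixed number of sites of size $n$, with Gaussian covariates, independent censoring, and $s=n^{a+o(1)}$ important covariates, a positive fraction of which are homogeneous. Here $0<a<1/2$ and $1/a$ is not an integer. Let $r=\lceil 1/a\rceil$ and $\rho=\sqrt{s/n}$.

Every one-shot procedure that comes closer to the oracle than $\rho^{r}$, by a power of $n$, allows membership to be inferred with vanishing error. Every one that similarly beats $\rho^{r+1}$ allows the suitably adjusted homogeneous covariates of almost every patient to be reconstructed up to sign. The attacks use the population law and unrestricted computation. Under a minimal signal condition, Taylor summaries show that both exponents are sharp, and one extra communication round passes both thresholds while membership remains undetectable.

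**Keywords** Cox model · Homogeneity pursuit · Lower bound · Membership inference · Reconstruction

**Mathematics Subject Classification** 62N02 · 62F12 · 68P27

## 1 Introduction

Survival studies are often spread over institutions that cannot exchange records. Under the DataSHIELD framework (Wolfson et al. 2010), they exchange summaries instead, and a method is judged by how well it reproduces the pooled analysis. Jordan et al. (2019) developed surrogate likelihoods for this purpose. Cai et al. (2022) combined local gradients and Hessians in heterogeneous high-dimensional regression. Ye et al. (2024) extended this strategy to the Cox model with homogeneity pursuit. Their method uses one communication and is presented as privacy-preserving, and their Theorem 2.1(ii) states that it *equals* the raw-data oracle with probability tending to one. More recently, Montagnani et al. (2026) and Zhang (2026) have reduced the distance to the pooled estimator by transmitting third and fourth derivatives.

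Summaries can nevertheless reveal individuals. Homer et al. (2008) and Dwork et al. (2015) traced participants from many released means. Andreux et al. (2020) found leakage in a distributed Cox algorithm, and Hanada et al. (2026) studied the recovery of binary covariates from mixed-model summaries. Hung and Yu (2025) derived minimax rates for Cox regression under federated differential privacy. Balle et al. (2022) and Cairney-Leeming et al. (2026) related reconstruction to the privacy budget, and Dagan and Feldman (2020) showed that locally private learning can require interaction. To our knowledge, no earlier result identifies the distance to the pooled estimator at which *every* one-shot summary permits tracing or reconstruction.

In this article, we identify both distances, up to factors $n^{o(1)}$, for Gaussian covariates, independent censoring, and a number of important covariates that grows as a power of $n$ below $1/2$. First, we prove lower bounds for messages of arbitrary form and length, when a positive fraction of the effects are linked across sites. Exact agreement with the oracle then implies reconstruction. Second, under a minimal signal condition, we show that Taylor summaries of the right order attain both bounds. Third, under the same condition, a second round overcomes both. The disclosure is therefore caused by the single communication, and not by the estimator being computed.

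Several ideas in the proofs are borrowed. The recipient of a non-interactive message can rerun the computation on other inputs, as is well known in cryptography (Halevi et al. 2011). Our tracing statistic is a tensor version of the inner-product test of Dwork et al. (2015). Thresholds at integer values of $\log n/\log s$ also occur in kernel regression (Ghorbani et al. 2021), and Lemma A.3 adapts an anticoncentration principle of Kane (2014). The main new step is Lemma A.6, which shows that approximating the oracle, a vector of length $O(s)$, forces a message to determine a tensor with order $s^r$ entries.

## 2 Methods

### 2.1 Integrative analysis

There are $K\ge2$ independent sites, with $K$ fixed. Site $k$ holds $n$ independent and identically distributed records $O_j=(T_j,\Delta_j,Z_j)$, consisting of a follow-up time, an event indicator, and covariates in $\mathbb R^p$. The hazard is $\lambda_0^{(k)}(t)\exp(\beta_0^{(k)\mathrm T}Z)$, the cumulative baseline hazard is $\Lambda_0^{(k)}$, and the log partial likelihood is
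$$\ell_k(\beta)=\sum_i\Delta_i\Big\{\beta^{\mathrm T}Z_i-\log\sum_{j:T_j\ge T_i}e^{\beta^{\mathrm T}Z_j}\Big\}.$$

Following Ye et al. (2024), write $\beta^{(k)}=\mu+\alpha^{(k)}$ with $\sum_k\alpha^{(k)}=0$, and let $\alpha_j=(\alpha_j^{(k)})_k$. Put
$$\mathcal S_\mu=\{j:\mu_{0j}\neq0\},\qquad \mathcal S_\alpha=\{j:\alpha_{0j}\ne0\},\qquad \mathcal S=\mathcal S_\mu\cup\mathcal S_\alpha,\qquad s=|\mathcal S|.$$
The oracle $\widehat\beta^{\rm or}$ maximizes $\sum_k\ell_k(\beta^{(k)})$ subject to
$$\mu_j=0\quad(j\notin\mathcal S_\mu),\qquad \alpha_j=0\quad(j\notin\mathcal S_\alpha).\tag{1}$$

Coordinates in $\mathcal B=\mathcal S_\mu\cap\mathcal S_\alpha$ are unconstrained. Those in $\mathcal A=\mathcal S\setminus\mathcal B$, which include all homogeneous effects, are *linked* across sites. Let $d=|\mathcal A|$, and define the adjusted covariate vector
$$V=\operatorname{Cov}(Z_{\mathcal A}\mid Z_{\mathcal B})^{-1/2}\{Z_{\mathcal A}-\mathbb E(Z_{\mathcal A}\mid Z_{\mathcal B})\}.$$
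When $\mathcal B$ is empty, as in all three effect patterns simulated by Ye et al. (2024), $V$ is the whole standardized vector of important covariates.

In a *one-shot procedure*, site $k$ generates a message $M_k$ from its own data and private randomness. The message may take values in any standard Borel space. The center computes $\widetilde\beta$ from the transcript $M=(M_1,\dots,M_K)$. We call $\|\widetilde\beta-\widehat\beta^{\rm or}\|$ the *oracle gap*.

Fix a site. Let $J$ be an independent uniform index in $\{1,\dots,n\}$, and let $O^{\rm new}$ be an independent record from that site's population. As $n\to\infty$, the site is called:

- *untraceable* if the total variation distance between the laws of $(M,O_J)$ and $(M,O^{\rm new})$ tends to zero;
- *traceable* if that between the laws of $(M,Z_J)$ and $(M,Z^{\rm new})$ tends to one;
- *non-reconstructible* if every list of polynomially many unit vectors $u$ computed from $M$ has $\max_u|u^{\mathrm T}V_J|/\|V_J\|\to_p0$;
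- *reconstructible* if some list of $2n$ vectors $v$ computed from $M$ has $\min_v\|v-V_J\|/\|V_J\|\to_p0$.

Lists may be randomized and may depend on the population law.

### 2.2 Computational algorithm

The following *order-$q$ procedure*, with $q\ge2$, attains our bounds. It uses a known lower bound $\lambda_n$ on the signals. Transmitted numbers are rounded to multiples of $n^{-L}$ and clipped to $[-n^L,n^L]$, where $L$ is a sufficiently large constant. Any estimator that does not exist is set to zero.

**Step 1:** Each site runs the least squares Lasso of $\Delta_j$ on $Z_j$, with tuning parameter $\sqrt{\log n\log p/n}$. It selects the covariates whose coefficients exceed $\lambda_n/\log n$ in absolute value.

**Step 2:** The site maximizes $\ell_k$ over the selected covariates and rounds the result to obtain $\check\beta^{(k)}$. It sends the selected set, $\check\beta^{(k)}$, and the derivatives of $-\ell_k/n$ of orders $1,\dots,q$ at $\check\beta^{(k)}$ in the selected coordinates.

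**Step 3:** The center decomposes the $\check\beta^{(k)}$ into $\check\mu$ and $\check\alpha$, and estimates $\mathcal S_\mu,\mathcal S_\alpha$ by thresholding $|\check\mu_j|$ and $\|\check\alpha_j\|$ at $\lambda_n/2$. It minimizes the sum of the $K$ Taylor polynomials subject to the estimated constraints (1) and to $\|\beta^{(k)}-\check\beta^{(k)}\|\le n^{-1/4}$ for all $k$.

### 2.3 Theoretical properties

We use the following assumptions, in which $C_0$ is fixed.

**(A1)** At site $k$, $Z\sim N(0,\Sigma_k)$. The eigenvalues of $\Sigma_k$ and the norm $\|\beta_0^{(k)}\|$ lie in $[1/C_0,C_0]$.

**(A2)** The censoring time is independent of the covariates and event time, takes values in $(0,\tau]$, and has an atom at $\tau$. Also $0<\Lambda_0^{(k)}(t)<\infty$ on $(0,\tau]$. Censoring laws and baseline hazards may depend on $k$, but not on $n$.

**(A3)** $s=n^{a+o(1)}$, where $0<a<1/2$ and $1/a$ is not an integer, and $d\ge s/C_0$.

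**(A4)** For a fixed $\epsilon_0>0$, $\lambda_n\ge n^{\epsilon_0}\sqrt{s\log p/n}$. The quantities $|\beta_{0j}^{(k)}|$ ($j\in\mathcal S$, all $k$), $|\mu_{0j}|$ ($j\in\mathcal S_\mu$), and $\|\alpha_{0j}\|$ ($j\in\mathcal S_\alpha$) are at least $\lambda_n$.

These allow $p$ to be much larger than $n$. Write $\xi\prec x$ if $\mathbb P(|\xi|>n^\epsilon x)\to0$ for every $\epsilon>0$. Define
$$\rho=\sqrt{s/n},\qquad r=\lceil1/a\rceil\ge3,\qquad \gamma_1=\frac{r(1-a)}2,\qquad\gamma_2=\frac{(r+1)(1-a)}2 .$$
Thus $\rho^r=n^{-\gamma_1+o(1)}$ and $\rho^{r+1}=n^{-\gamma_2+o(1)}$.

**Theorem 2.1** (Attainable accuracy) *Under (A1)–(A4), the order-$q$ procedure has oracle gap $\prec\rho^{q+1}+n^{-q/2}$. Moreover:*

(i) *For $q=r-1$, the gap is $\prec n^{-\gamma_1}$ and every site is untraceable.*

(ii) *For $q=r$, the gap is $\prec n^{-\gamma_2}$ and every site is non-reconstructible.*

The main result is that no other summary improves either exponent.

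**Theorem 2.2** (Necessary disclosure) *Assume (A1)–(A3). Consider any one-shot procedure, possibly designed with knowledge of the true model, whose oracle gap is $\prec n^{-\gamma}$.*

(i) *If $\gamma>\gamma_1$, every site is traceable. In addition, $\Lambda_0^{(k)}(T_J)$ can be estimated from $(M_k,Z_J)$ with error $o_p(1)$.*

(ii) *If $\gamma>\gamma_2$, every site is reconstructible.*

*In particular, both conclusions hold if $\mathbb P(\widetilde\beta=\widehat\beta^{\rm or})\to1$.*

Part (i) exposes outcomes as well as membership: a participant's covariates reveal that participant's follow-up time on the cumulative hazard scale. We next allow further communication.

**Theorem 2.3** (Additional rounds) *Under (A1)–(A4), for every fixed $t\ge1$ there is a procedure with $1+t$ rounds whose oracle gap is $\prec\rho^{2^t(r-1)+1}$ and whose full transcript leaves every site untraceable.*

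Since $2r-1>r+1$, two rounds already pass both thresholds. All proofs are given in the Appendix.

**Remark 2.1** The exponents have a simple interpretation. The $m$th derivative of a local partial likelihood has order $s^m$ entries, and its sampling noise moves the oracle by about $\rho^m$. Tracing begins when $s^m$ exceeds the number of patients, $n$. Reconstruction begins when it exceeds the number of their covariate values, $ns$.

**Remark 2.2** Consider the estimator of Ye et al. (2024), based on summaries $(\widehat{\mathbf H}^{(k)},\widehat g^{(k)})$, under (A1)–(A4). Suppose its penalties are constant beyond $\lambda_n/2$. Suppose also that $\widehat{\mathbf H}^{(k)}_{\mathcal{SS}}$, its inverse, and $\widehat g^{(k)}_{\mathcal S}$ have norms at most $n^C$ with probability tending to one. Then the estimator cannot equal the oracle with probability tending to one.

Otherwise, since the penalty is locally constant on the space (1) near the oracle, the oracle would minimize their quadratic loss on that space. It could then be computed to any polynomial precision from $O(s^2\log n)$ bits. Such messages are untraceable by (4) below, contradicting Theorem 2.2. We have not compared (A1)–(A4) with the assumptions in their supplement.

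## 3 Numerical illustration

Table 1 evaluates the exponents in the theorems. An entry $\gamma$ represents a distance $n^{-\gamma+o(1)}$.

**Table 1** Exponents for three sparsity levels

| $a$ | $r$ | Estimation scale $\rho$ | Tracing threshold | Reconstruction threshold | Untraceable with two rounds |
|---|---|---|---|---|---|
| 0.40 | 3 | 0.30 | 0.90 | 1.20 | 1.50 |
| 0.30 | 4 | 0.35 | 1.40 | 1.75 | 2.45 |
| 0.22 | 5 | 0.39 | 1.95 | 2.34 | 3.51 |

For example, let $1/3<a<1/2$ under (A1)–(A4). Gradients and Hessians on the selected covariates then attain the best exponent among untraceable one-shot procedures. Adding third derivatives makes every site traceable, and adding fourth derivatives makes every site reconstructible.

## 4 Discussion

Under (A1)–(A4), we have found the exact exponents at which one-shot approximation of the oracle forces tracing and reconstruction. The lower bounds also cover the mixed setting raised by Ye et al. (2024), since the other sites' messages may be their raw data. Both thresholds are smaller than $n^{-1/2}$. They limit claims of exact or very accurate agreement with pooled analysis, while first-order equivalence remains compatible with untraceability.

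Untraceability is an average-case guarantee under the model, and is not differential privacy. Our attacks draw from a conditional distribution, and we do not claim that they are computationally efficient. Protocols with secret keys shared between sites are outside our definition. Non-Gaussian covariates, $a\ge1/2$, integer $1/a$, and the behavior exactly at the thresholds remain open.

## Appendix

### A.1 Local expansions

Constants $c,C>0$ do not depend on $n$, and "w.h.p." means with probability tending to one. Write $\xi\ll x$ if $\xi\prec n^{-\eta}x$ for some $\eta>0$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for tensors. Transposes do not conjugate. Cauchy's estimate is applied along complex lines, so its constants are free of the dimension. With $\delta=n^{-1/4}$, (A3) gives
$$\rho\ll\delta,\qquad \sqrt s\,\delta\ll1,\qquad\rho^2\ll n^{-1/2},\qquad s^{r-1}\ll n\ll s^r.$$

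Restrict all vectors to $\mathcal S$. Choose $\Omega_k$ with $\Omega_k^{\mathrm T}\Omega_k=(\Sigma_k)_{\mathcal{SS}}$ and $\Omega_k\beta_0^{(k)}=b_ke_1$, where $c\le b_k\le C$. Use the parameter $x^{(k)}=\Omega_k(\beta^{(k)}-\beta_0^{(k)})$, which changes distances by bounded factors. Constraints (1) become a linear space $\mathcal V$. Let $\mathcal L=\Omega_1\mathbb R^{\mathcal B}$.

Across sites, each coordinate in $\mathcal A$ is either constant or sums to zero. Hence:

- **(V1)** $(u,0,\dots,0)\in\mathcal V$ for every $u\in\mathcal L$.
- **(V2)** Every $u\in\mathbb R^s$ is the first block of some $v\in\mathcal V$ with $\|v\|\le C\|u\|$.
- **(V3)** For $v\in\mathcal V$, the projection of $v^{(1)}$ on $\mathcal L^\perp$ has norm at most $C\|(v^{(2)},\dots,v^{(K)})\|$.

We now drop the site index where possible. Write $U_j=\Omega^{-\mathrm T}Z_j=(z_j,W_j)\sim N(0,I_s)$ and $w_j=e^{bz_j}$. Let $\mathcal F$ be generated by all $(T_j,\Delta_j,z_j)$ at all sites. The $W_j$ are standard Gaussian and independent of $\mathcal F$. Also $\max_j(w_j+|z_j|)\prec1$ and $\max_j|\|U_j\|^2-s|\prec\sqrt s$.

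Up to a constant, $-\ell/n$ equals
$$f(x)=\frac1n\sum_i\Delta_i\{\log S_i(x)-x^{\mathrm T}U_i\},\qquad S_i(x)=\frac1n\sum_{j:T_j\ge T_i}w_je^{x^{\mathrm T}U_j}.$$
Put $g=\nabla f$, $\psi(t)=f(te_1)$, and $\nu=n^{-1}\sum_i\Delta_i$. For $x=(x_1,x_{-1})$, define
$$\bar g(x)=(\psi'(x_1),\nu x_{-1}),\qquad H=\operatorname{diag}(\psi''(0),\nu I_{s-1}).$$

Let $\widehat\Lambda(t)=\sum_{T_i\le t}\Delta_i/\{nS_i(0)\}$, and let $R_j=w_j\widehat\Lambda(T_j)$ be the Cox–Snell residuals. They are $\mathcal F$-measurable, $\sum_jR_j=\sum_j\Delta_j$, and
$$g(0)=\Big(\psi'(0),\ n^{-1}\sum_j(R_j-\Delta_j)W_j\Big).\tag{2}$$

**Lemma A.1** *Fix $\epsilon,A>0$.*

(a) *W.h.p., $cI\preceq H\preceq CI$. Every fixed-order derivative of $\psi'$ is $\prec1$ uniformly over complex $|t|\le1/\log n$. Moreover,*
$$\max_jR_j\prec1,\qquad |\psi'(0)|+\sup_{t\le\tau}|\widehat\Lambda(t)-\Lambda_0(t)|=O_p(n^{-1/2}).\tag{3}$$

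(b) *Let $\mathcal D_\epsilon=\{x\in\mathbb C^s:\|x\|\le n^{-\epsilon},\ \max_j|x^{\mathrm T}U_j|\le1\}$. W.h.p., $g$ is holomorphic near $\mathcal D_\epsilon$, and $\sup_{\mathcal D_\epsilon}\|g-\bar g\|\prec\rho$.*

(c) *Uniformly over complex $\|x\|\le A\delta$, we have $\|\nabla^2f(x)-H\|_{\rm op}\ll1$.*

*Proof* (a) Every risk set contains $\{j:T_j=\tau\}$. By the law of large numbers, w.h.p. $\nu$ and all $S_i(0)$ lie in $[c,C]$, and the $w$-weighted second moments of $z$ on the risk sets are bounded. The weighted variance on any risk set is at least a constant times that on $\{j:T_j=\tau\}$, which is bounded below. This gives the bounds on $H$ and $R_j$.

For $|t|\le2/\log n$ we have $\max_j|tz_j|=o_p(1)$. Thus $|S_i(te_1)|\ge S_i(0)/2$ and $|\psi'(t)|\prec1$, and Cauchy's estimate bounds the derivatives. Finally, the score $\psi'(0)$ and $\widehat\Lambda-\Lambda_0$ have the usual martingale representations (Andersen and Gill 1982), with predictable variations $O_p(1/n)$. Lenglart's inequality gives (3).

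(b) The conditional mean of $S_i(x)$ given $\mathcal F$ is $\bar S_i(x)=S_i(x_1e_1)\exp(x_{-1}^{\mathrm T}x_{-1}/2)$. Fix $\|x\|\le n^{-\epsilon}$ and a real unit vector $u$. Consider the variables
$$w_je^{x^{\mathrm T}U_j}\,1\{|x^{\mathrm T}U_j|\le2\},$$
multiplied by either $1$ or $u^{\mathrm T}U_j$. Given $\mathcal F$, they are independent with sub-Gaussian norms $\prec1$. By Gaussian tails and Cauchy–Schwarz, truncation changes their means by less than any power of $1/n$.

Apply Hoeffding's inequality and a union bound over $i$, an $n^{-3}$-net of $x$, and a $1/2$-net of $u$. There are $\exp(Cs\log n)$ choices, so all the averages deviate from their means by $\prec\rho$. At the net point nearest to a point of $\mathcal D_\epsilon$, no term is truncated, and the discretization error is $O(1/n)$. Therefore
$$|S_i-\bar S_i|+\|\nabla S_i-\nabla\bar S_i\|\prec\rho$$
uniformly on $\mathcal D_\epsilon$ and in $i$. The claim follows because $|\bar S_i|\ge c$, $\|\nabla\bar S_i\|\prec1$, and $\|n^{-1}\sum_i\Delta_iW_i\|\prec\rho$.

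(c) W.h.p., the ball of radius $2A\delta$ lies in $\mathcal D_{1/5}$. On the ball of radius $A\delta$, Cauchy's estimate gives $\|\nabla(g-\bar g)\|_{\rm op}\prec\rho/\delta$, and (a) gives $\|\nabla\bar g-H\|_{\rm op}\prec\delta$. ∎

Call a real random vector $x$ *flat* at a site if
$$\|x\|\prec\rho,\qquad\max_j|x^{\mathrm T}U_j|\prec\rho,\qquad|x_1|\prec n^{-1/2}.$$
Every vector of norm $\prec n^{-1/2}$ is flat. Let $\Gamma$ be the inverse of the compression of $\operatorname{diag}(H_1,\dots,H_K)$ to $\mathcal V$, extended by zero on $\mathcal V^\perp$.

**Lemma A.2** (a) *If $x,y$ are flat and $q\ge2$, the Taylor polynomial of $g$ at $x$ of degree $q-1$ approximates $g(y)$ with error $\prec\rho^{q+1}+n^{-q/2}$.*

(b) *The oracle and the local estimators on $\mathcal S$ exist uniquely w.h.p. In the coordinates $x^{(k)}$, they are flat.*

*Proof* (a) Fix a small $\epsilon>0$. W.h.p., $x+t(y-x)\in\mathcal D_\epsilon$ for all complex $|t|\le n^{-2\epsilon}/\rho$. By Cauchy's estimate, the remainder for $g-\bar g$ is $\prec\rho(n^{2\epsilon}\rho)^q$. This also holds for $q=1$. The remainder for $\bar g$ comes only from $\psi'$ and is $\prec n^{-q/2}$.

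(b) Put $x^\circ=-\Gamma(g_k(0))_k$. By (2) and (3), given $\mathcal F$ this vector is Gaussian, with mean of norm $\prec n^{-1/2}$ and covariance of operator norm $\prec1/n$. Removing the contribution of one $W_j$ changes it by $\prec\sqrt s/n$ and makes it conditionally independent of $U_j$. Gaussian tails and a union bound show that its blocks are flat.

Use the bounds in (a), with $q=1$ for $g-\bar g$ and $q=2$ for $\bar g$. They give
$$\|g_k(x^{\circ(k)})-g_k(0)-H_kx^{\circ(k)}\|\prec\rho^2.$$
Thus the gradient of $\sum_kf_k$ along $\mathcal V$ at $x^\circ$ is $\prec\rho^2$. By convexity and Lemma A.1(c), there is a unique minimizer, within $\prec\rho^2$ of $x^\circ$. It is therefore flat. For the local estimators, replace $\mathcal V$ by the whole space. ∎

### A.2 Proofs of Theorems 2.1 and 2.3

*Selection.* Stein's identity gives $\theta:=\Sigma^{-1}\mathbb E(Z\Delta)=c_*\beta_0$, as in Brillinger (1983). Here $c\le c_*\le C$, because $\mathbb P(\Delta=1\mid\beta_0^{\mathrm T}Z=u)$ is a fixed function with a positive bounded derivative. Bernstein's inequality gives
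$$\Big\|n^{-1}\sum_jZ_j(\Delta_j-\theta^{\mathrm T}Z_j)\Big\|_\infty=O_p(\sqrt{\log p/n}).$$
For a well-conditioned Gaussian design with $s\log p=o(n)$, the Lasso with tuning parameter $\lambda$ at least twice this norm has $\ell_2$ error $O_p(\sqrt s\lambda)$ (Wainwright 2019, Theorems 7.13 and 7.16). By (A4), Step 1 selects $\mathcal S$ w.h.p. Lemma A.2(b) then shows that Step 3 recovers $\mathcal S_\mu$ and $\mathcal S_\alpha$.

*Accuracy.* By Lemma A.1(c) and Cauchy's estimate, the Hessian of each Taylor polynomial is $H_k+o_p(1)$ in operator norm throughout the feasible set. The surrogate is therefore strongly convex there. W.h.p., the oracle is feasible and clipping is inactive. By Lemma A.2, the surrogate's gradient along $\mathcal V$ at the oracle is $\prec\rho^{q+1}+n^{-q/2}$, including rounding errors. Strong convexity gives the same bound on the gap. For $q\ge r-1$ the first term dominates, since $s^{q+1}\ge n$.

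*Privacy.* Let $M^\circ$ be the transcript when Step 1 is replaced by the true set $\mathcal S$. Then $M=M^\circ$ w.h.p., and $M^\circ$ has entropy $O(s^q\log n)$. Convexity of relative entropy and independence of the records give
$$\mathrm{KL}\{(M^\circ,O_J)\,\|\,(M^\circ,O^{\rm new})\}\le\frac1n\sum_jI(O_j;M^\circ)\le\frac{Cs^q\log n}{n}.\tag{4}$$
For $q=r-1$ this tends to zero, and Pinsker's inequality proves Theorem 2.1(i).

For $q=r$ it is $o(d)$. For a list of size $n^C$ independent of $V$, the event $\max_u|u^{\mathrm T}V|\ge\epsilon\|V\|$ has probability at most $2n^Ce^{-d\epsilon^2/2}$. The inequality $P(E)\log\{1/Q(E)\}\le\mathrm{KL}(P\|Q)+\log2$ proves Theorem 2.1(ii).

*Additional rounds.* Start with $q=r-1$. In each further round, the center broadcasts its estimate, receives rounded gradients and Hessians on the selected set, and takes a Newton step within the estimated constraint space. On the ball of radius $\delta$, the Hessians are Lipschitz in operator norm with constant $C/\delta\le C/\rho$. A gap $e$ therefore becomes at most $Ce^2/\rho+O(n^{1-L})$. Iterating from $\rho^r$ gives the stated rate. Since $r-1\ge2$, (4) still holds with $q=r-1$. ∎

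### A.3 Polynomial and tensor estimates

**Lemma A.3** *Let $h$ have independent log-concave coordinates with variances at least $\sigma^2$. Let $P$ be a polynomial map of degree at most $D$ into a Euclidean space. For $t\ge1$,*
$$\mathbb P\{\sigma\|\nabla P(h)\|>t\|P(h)\|\}\le C_Dt^{-1/(2D)}.$$

*Proof* A log-concave variable with mean zero and variance one has universally bounded moments of each order. Its density is at least $c$ on $[-c,c]$ for a universal $c$ (Lovász and Vempala 2007). Hence $\mathbb E\pi'^2\le C_D\operatorname{Var}\pi$ for univariate polynomials $\pi$ of degree at most $D$.

Apply this in each coordinate. Every term in the Hoeffding decomposition of $P$ involves at most $D$ coordinates, so $\sigma^2\mathbb E\|\nabla P\|^2\le C_D\mathbb E\|P\|^2$. Thus $\sigma^2\|\nabla P\|^2>t\,\mathbb E\|P\|^2$ has probability at most $C_D/t$.

For a nonzero real polynomial $Q$ of degree at most $D'$ under a log-concave law, $\mathbb P(|Q|\le u\,\mathbb E|Q|)\le CD'u^{1/D'}$ (Carbery and Wright 2001, Theorem 8). Take $Q=\|P\|^2$ and $u=1/t$. ∎

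Define the symmetric Hermite tensors by
$$e^{x^{\mathrm T}u-x^{\mathrm T}x/2}=\sum_{l\ge0}\langle\mathrm{He}_l(u),x^{\otimes l}\rangle/l!.$$
For standard Gaussian $G$, $l\ge1$, and any tensor $\mathcal M$, orthogonality gives
$$\mathbb E\,\mathrm{He}_l(G)=0,\qquad\mathbb E\langle\mathrm{He}_l(G),\mathcal M\rangle^2\le l!\,\|\mathcal M\|^2.\tag{5}$$

**Lemma A.4** *Fix $l\ge1$. In dimension $d'\asymp s$, put $\kappa_l(u,v)=d'^{-l}\langle\mathrm{He}_l(u),\mathrm{He}_l(v)\rangle$.*

(a) *If $\|u\|^2,\|v\|^2\le2d'$ and $\theta=u^{\mathrm T}v/d'$, then*
$$\kappa_l(u,v)=\theta^l+O\Big(\sum_{i=2}^ls^{-i/2}|\theta|^{l-i}\Big).$$

(b) *For independent standard Gaussian $G_1,\dots,G_n$, the map $y\mapsto\sum_jy_j\mathrm{He}_l(G_j)$ has operator norm $\prec\sqrt n+s^{l/2}$.*

*Proof* Mehler's formula states that
$$\sum_l\frac{t^l}{l!}\langle\mathrm{He}_l(u),\mathrm{He}_l(v)\rangle=(1-t^2)^{-d'/2}\exp\frac{2tu^{\mathrm T}v-t^2(\|u\|^2+\|v\|^2)}{2(1-t^2)}.$$
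The logarithm of the right side is $tu^{\mathrm T}v+\sum_{i\ge2}O(d')t^i$. Comparing coefficients proves (a).

For independent positive semidefinite matrices of size $D_0$ and operator norm at most $L_0$, the expected norm of their sum is at most a constant times the norm of its mean plus $CL_0\log D_0$ (Tropp 2015, Theorem 5.1.1). Apply this to the outer products of $\mathrm{He}_l(G_j)1\{\|G_j\|^2\le2d'\}$. By (a) and (5), the bound is $C(n+s^l\log n)$. W.h.p., no vector is truncated. ∎

Set $\omega_l=1+s^{l/2}/\sqrt n$. For $m\ge r$, we have $1\ll\omega_m\asymp s^{m/2}/\sqrt n$.

**Lemma A.5** *If $x$ is flat, then $\|\nabla^lf(x)\|\prec\omega_l$ for every fixed $l\ge3$. For every fixed $m\ge r$,*
$$\Big\|\nabla^mf(x)-\frac1n\sum_jR_j\mathrm{He}_m(U_j)\Big\|\ll\omega_m .$$

*Proof* Let $\pi_{ij}\propto1\{T_j\ge T_i\}w_je^{x^{\mathrm T}U_j}$, with $\sum_j\pi_{ij}=1$, and put $\mathcal H_{il}=\sum_j\pi_{ij}\mathrm{He}_l(U_j)$. Since $\max\pi_{ij}\prec1/n$, Lemma A.4(b) gives $\max_i\|\mathcal H_{il}\|\prec\omega_l$. We have
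$$\log\frac{S_i(x+y)}{S_i(x)}=\frac{y^{\mathrm T}y}2+\log\Big(1+\sum_{l\ge1}\frac{\langle\mathcal H_{il},y^{\otimes l}\rangle}{l!}\Big).$$
For $l\ge3$, it follows that $\nabla^l\log S_i(x)-\mathcal H_{il}$ is a fixed linear combination of symmetrized products of two or more of these tensors, with orders summing to $l$. Its norm is
$$\prec1+s^{(l-1)/2}/\sqrt n+s^{l/2}/n.$$
This is $O(\omega_l)$, and it is $\ll\omega_l$ when $l\ge r$. Finally, flatness gives $\max_j|\sum_i\Delta_i\pi_{ij}-R_j|\prec\rho$. Sum over the events and apply Lemma A.4(b) again. ∎

### A.4 From the oracle to a tensor

By symmetry, it suffices to treat site 1. Let $X$ be its data and $Y$ the data of the other sites. Put $\mathcal E=\mathcal L^\perp\cap e_1^\perp$, whose dimension $d'$ is $d-1$ or $d$. Let $G_j$ be the projection of $U_j$ on $\mathcal E$. The $G_j$ are standard Gaussian and independent of $\mathcal F$. Define
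$$\mathcal T=\sum_jR_j\mathrm{He}_m(G_j).$$
A dagger marks a quantity computed from a second data set $X^\dagger$.

**Lemma A.6** *Let $X^\dagger$ have the law of $X$, and let $(X,X^\dagger)$ be independent of $Y$. Suppose that the oracles for $(X,Y)$ and $(X^\dagger,Y)$ differ by $\prec n^{-\gamma}$. If $m\ge r$ and $n^{-\gamma}\ll\rho^m$, then*
$$\|\mathcal T-\mathcal T^\dagger\|\ll\sqrt n\,s^{m/2}.$$

*Proof* **Step 1: Resampling the other sites.** At a site $k\ge2$, given the outcomes, $z=(z_1,\dots,z_n)$ has density proportional to
$$\exp\Big\{-\|z\|^2/2+\sum_j\big(\Delta_jbz_j-\Lambda_0(T_j)e^{bz_j}\big)\Big\}.$$
Given also $z/\|z\|$, the radius $\varrho=\|z\|$ has a density $e^{-\Phi}$ with
$$\Phi''=1+\varrho^{-2}\Big\{n-1+b^2\sum_j\Lambda_0(T_j)z_j^2e^{bz_j}\Big\}>0.$$
Unconditionally, $z$ is standard Gaussian. Using $\varrho^2\ge\sum_{i\ne j}z_i^2$ in the $j$th term, we obtain $\mathbb E\Phi''\le C$. Integration by parts and Cauchy–Schwarz show that the conditional variance of $\varrho$ is at least the reciprocal of the conditional mean of $\Phi''$. The reciprocal of this variance is therefore $O_p(1)$.

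Redraw $\varrho$ from its conditional law. Independently, redraw the standard Gaussian vector $(n\nu)^{-1/2}\sum_j\Delta_jW_j$, keeping the orthogonal part of $(W_j)_j$ fixed. (If $\nu=0$, skip this second redraw.) The covariates become
$$U_j^*=\big((1+h_1)z_j,\ W_j+\Delta_jh_{-1}\big).\tag{6}$$

Do this at every site $k\ge2$, and collect the perturbations in $h$. The resulting data $Y^*$ have the law of $Y$ and are independent of $(X,X^\dagger)$. Given $(X,X^\dagger,Y)$, the coordinates of $h$ are independent and log-concave, with variances at least some $\sigma^2$ satisfying $1/\sigma\prec\sqrt n$. Also $\|h\|\prec\rho$, since both radii are $\sqrt n+O_p(1)$.

**Step 2: The oracle as a function of $h$.** Now regard $h$ in (6) as a complex variable. Let $\tilde f(y,\zeta)$ be a site's loss with linear predictors $bz_j+y^{\mathrm T}U_j+\zeta\Delta_j$. Its perturbed loss is
$$f(x;h)=\tilde f\big(x+h_1(b+x_1)e_1,\ h_{-1}^{\mathrm T}x_{-1}\big).$$
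When $\sqrt s\|y\|+|\zeta|\le c$, all risk weights change by factors close to one. Thus $\tilde f-\tilde f(0,0)$ is holomorphic and bounded there. Cauchy's estimate gives
$$\partial_\zeta\tilde f=-\chi+O(\sqrt s\|y\|+|\zeta|),\qquad\chi=\frac1n\sum_j\Delta_j(1-R_j)=\frac1n\sum_j(1-\Delta_j)R_j .$$
The patients censored at $\tau$ ensure that $c\le\chi\le1$ w.h.p.

Combine this with Lemma A.1(c) and $\|g(0)\|\prec\rho$. For any fixed $A$, uniformly over $\|x\|,\|h\|\le A\delta$,
$$\Big|f(x;h)-f(0)-\tfrac12(x+bh_1e_1)^{\mathrm T}H(x+bh_1e_1)+\chi h_{-1}^{\mathrm T}x_{-1}\Big|\ll\delta^2.$$
By Cauchy's estimate, the stacked gradient over all sites is
$$\operatorname{diag}(H_k)\,x+Bh+E(x,h),\qquad\|E\|\ll\delta,\qquad\|\nabla E\|_{\rm op}\ll1.$$
The first block of $Bh$ is zero. Its $k$th block is $B_kh^{(k)}$, where $B_k=\operatorname{diag}(b_k\psi_k''(0),-\chi_kI)$ is bounded and has a bounded inverse.

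For large $A$ and $\|h\|\le\delta$, the map $x\mapsto-\Gamma\{Bh+E(x,h)\}$ is a contraction of the ball of radius $A\delta$. Its fixed point $\widehat x(h)$ is holomorphic and is the oracle when $h$ is real. It satisfies $\|\nabla\widehat x+\Gamma B\|_{\rm op}\ll1$.

Let $Q$ be $\nabla\widehat x^{(1)}$ followed by projection on $\mathcal L^\perp$. For $u\in\mathcal L^\perp$, put $v=\Gamma(u,0,\dots,0)$. By (V2), $u^{\mathrm T}v^{(1)}\ge c\|u\|^2$. By (V3), the remaining blocks of $v$ then have norm at least $c\|u\|$. Since $Q^{\mathrm T}u=-(B_kv^{(k)})_{k\ge2}+o_p(\|u\|)$, we have w.h.p., for real $h$,
$$\|Q^{\mathrm T}u\|\ge c\|u\|\qquad(u\in\mathcal L^\perp).\tag{7}$$

**Step 3: Repeated differentiation.** At site 1, let $N(x)$ be the inverse of the compression of $\nabla^2f(x)$ to $\mathcal L$, extended by zero. Put $\Pi=I-N\nabla^2f$, which vanishes on $\mathcal L$. Both matrices have bounded operator norms.

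By (V1), $g(\widehat x^{(1)}(h))$ is orthogonal to $\mathcal L$. Differentiating this identity gives $\nabla\widehat x^{(1)}=\Pi Q$. Define
$$F_1=g-g^\dagger,\qquad F_{l+1}=(\nabla F_l)\Pi,\qquad\phi_l(h)=F_l(\widehat x^{(1)}(h)),$$
where $\Pi$ acts on the new index. Then $\nabla\phi_l=\phi_{l+1}Q$. Since $\phi_{l+1}$ vanishes on $\mathcal L$ in its last index, (7) gives $\|\phi_{l+1}\|\le C\|\nabla\phi_l\|$ for real $h$.

On the complex ball $\|h\|<\delta$, each $\phi_l$ is holomorphic and bounded by $n^C$. The random $h$ of Step 1 has $\|h\|\ll\delta$. Hence, for any fixed $L$, a Taylor polynomial at zero of sufficiently large fixed degree approximates both $\phi_l(h)$ and its gradient within $n^{-L}$, w.h.p. Its coefficients depend only on $(X,X^\dagger,Y)$. Lemma A.3, applied conditionally, yields
$$\|\phi_{l+1}(h)\|\prec\sqrt n\,\{\|\phi_l(h)\|+n^{-L}\}.$$

The oracles for $(X,Y^*)$ and $(X^\dagger,Y^*)$ differ by $\prec n^{-\gamma}$. Subtract their score equations and use the bounded Hessians. The projection of $(\phi_1(h),0,\dots,0)$ on $\mathcal V$ is then $\prec n^{-\gamma}$, and (V2) gives $\|\phi_1(h)\|\prec n^{-\gamma}$. Taking $L>\gamma$ and iterating,
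$$\|\phi_m(h)\|\prec n^{(m-1)/2-\gamma}\ll\omega_m.\tag{8}$$

**Step 4: The leading term.** By Lemma A.2(b) and $n^{-\gamma}\ll n^{-1/2}$, the point $\widehat x^{(1)}(h)$ is flat for both $X$ and $X^\dagger$. Lemma A.5 thus applies there to both losses.

Expand $F_m$ using
$$\mathrm dN=-N(\mathrm d\nabla^2f)N,\qquad\mathrm d\Pi=-N(\mathrm d\nabla^2f)\Pi.$$
One term is $\nabla^m(f-f^\dagger)[\,\cdot\,,\Pi,\dots,\Pi]$. Each of the finitely many others has a factor $\nabla^{l_0}(f-f^\dagger)$, with $l_0\ge2$, which carries the first index. It is contracted through copies of $N$ with one or more factors $\nabla^{l_u}f$, where $l_u\ge3$ and $\sum_{u\ge0}(l_u-2)=m-2$. Contractions join distinct factors, so Frobenius norms are submultiplicative.

Suppose at least two factors have order three or more, and expand the product of their bounds $\omega_{l_u}$. Each summand is at most one of
$$1,\qquad \frac{s^{(m-1)/2}}{\sqrt n},\qquad\frac{s^{m/2}}{\sqrt n}\Big(\frac s{\sqrt n}\Big)^{i-1}\quad(i\ge2).$$
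All of these are $\ll\omega_m$. This handles the terms with $l_0\ge3$. It also shows that a term with $l_0=2$ is $\nabla^2(f-f^\dagger)N$ times a tensor of norm $\prec\omega_m$.

For unit vectors $v\in\mathcal E$, we have $Hv=\nu v$ and $H^\dagger v=\nu^\dagger v$, and $N$ annihilates both. Lemma A.1(c) therefore gives, uniformly in $v$,
$$\|N\nabla^2(f-f^\dagger)v\|+\|\Pi v-v\|\ll1.$$
Restrict every index to $\mathcal E$. The terms with $l_0=2$ become $\ll\omega_m$, and replacing $\Pi$ by the identity in the leading term costs $\ll\omega_m$. By (8), the restriction of $\nabla^m(f-f^\dagger)$ is $\ll\omega_m$. The restriction of $\mathrm{He}_m(U_j)$ is $\mathrm{He}_m(G_j)$, so Lemma A.5 completes the proof. ∎

### A.5 Proof of Theorem 2.2

The attacker draws $X^\dagger$ from the conditional law of $X$ given $M_1$, using independent randomness. Then $(X,X^\dagger)$ is independent of $Y$, and $(X^\dagger,Y,\widetilde\beta)$ has the same law as $(X,Y,\widetilde\beta)$. Both oracles are thus within $\prec n^{-\gamma}$ of $\widetilde\beta$. Lemma A.6 applies with $m=r$ in part (i) and $m=r+1$ in part (ii).

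Define
$$\widehat R(u)=d'^{-m}\langle\mathcal T^\dagger,\mathrm{He}_m(u)\rangle=\sum_iR_i^\dagger\kappa_m(u,G_i^\dagger).$$
We claim that
$$\frac1n\sum_j\{\widehat R(G_j)-R_j\}^2\ll1.\tag{9}$$
By Lemmas A.4(b) and A.6, replacing $\mathcal T^\dagger$ by $\mathcal T$ changes the vector $(\widehat R(G_j))_j$ by $\ll\sqrt n$. After this replacement, the diagonal term $R_j\kappa_m(G_j,G_j)$ differs from $R_j$ by $\ll1$, by Lemma A.4(a). Given $\mathcal F$ and $G_j$, the sum of the other terms has mean zero and variance $\prec n/s^m\ll1$, by (5). Markov's inequality proves (9).

**(i) Tracing.** For a new patient, (5) and Lemma A.4(b) give $\widehat R(G^{\rm new})\prec\sqrt{n/s^m}\ll1$. For a participant, (3) and (9) give
$$\widehat R(G_J)=w_J\Lambda_0(T_J)+o_p(1).$$
By (A1) and (A2), the reciprocal of $w_J\Lambda_0(T_J)$ is $O_p(1)$. The test that declares membership when $\widehat R>1/\log n$ therefore has both error probabilities tending to zero. Moreover, $\widehat R(G_J)/w_J$ estimates $\Lambda_0(T_J)$ with error $o_p(1)$.

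**(ii) Reconstruction.** Now $m=r+1\ge4$. Apply (9), and also its version with $X$ and $X^\dagger$ interchanged, to obtain
$$\sum_{j,i}R_jR_i^\dagger\kappa_m(G_j,G_i^\dagger)=\tfrac12(\|R\|^2+\|R^\dagger\|^2)+o_p(n).\tag{10}$$
Take a deterministic $n^{-L}$-net of $\{y:\|y\|^2\le2d'\}$. For large $L$, replacing each $G_i^\dagger$ by its nearest net point $y_i$ preserves (10). Put $\theta_{ji}=G_j^{\mathrm T}y_i/d'$ and $\theta_0=s^{-1/3}$.

We first remove the small correlations. For a fixed net point $y$, consider
$$R_j\kappa_m(G_j,y)\,1\{\|G_j\|^2\le2d',\ |G_j^{\mathrm T}y|\le d'\theta_0\}.$$
Given $\mathcal F$, these variables are independent, are bounded by $\prec\theta_0^m$, and have second moments $\prec s^{-m}$. Their untruncated means are zero, and the excluded event has probability at most $Ce^{-cs^{1/3}}$. Their means are hence smaller than any power of $1/n$. Bernstein's inequality and a union bound over the $\exp(Cs\log n)$ net points bound their sum, uniformly in $y$, by
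$$\prec\sqrt{ns^{1-m}}+s\theta_0^m\ll1.$$
Thus the pairs with $|\theta_{ji}|\le\theta_0$ contribute $o_p(n)$ to (10). For the remaining pairs, Lemma A.4(a) gives $|\kappa_m(G_j,y_i)|\le(1+Cs^{-1/3})|\theta_{ji}|^m$.

Next, apply the Gaussian operator norm bound and a union bound over subsets. W.h.p., every matrix formed from at most $s^{3/4}$ of the $G_j$, or of the $y_i$, has operator norm at most $\sqrt{d'}+Cs^{3/8}\sqrt{\log n}$. Any $s^{3/4}$ or fewer entries in one row or column of $(\theta_{ji}^2)$ therefore sum to at most $1+\epsilon_n$, where $\epsilon_n\ll1$. In particular, each row and column has fewer than $2s^{2/3}$ entries with $|\theta_{ji}|>\theta_0$. Hence
$$\Theta_{ji}=\theta_{ji}^2\,1\{|\theta_{ji}|>\theta_0\}$$
has all row and column sums at most $1+\epsilon_n$.

Let $t_j=\max_i|\theta_{ji}|$, so that $t_j\le1+\epsilon_n$. Up to $o_p(n)$, the left side of (10) is at most
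$$\sum_{j,i}R_jt_j^{m-2}R_i^\dagger\Theta_{ji}\le\frac{1+\epsilon_n}2\Big(\sum_jR_j^2t_j^{2m-4}+\|R^\dagger\|^2\Big).$$
Comparison with the right side of (10) gives
$$\frac1n\sum_jR_j^2(1-t_j^{2m-4})_+\to_p0.$$
Since $1/R_J=O_p(1)$, it follows that $t_J\to_p1$. All the vectors $G_j$ and $G_i^\dagger$ have squared norms $d'\{1+o_p(1)\}$, uniformly, so
$$\min_{i,\pm}\|G_J\pm G_i^\dagger\|=o_p(\sqrt d).$$

Finally, $V_J$ is the image under a known isometry of the projection of $U_J$ on $\mathcal L^\perp$. That projection differs from $G_J$ by at most one standard Gaussian coordinate. The images of the $2n$ vectors $\pm G_i^\dagger$ form the required list. ∎
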